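# A Short Proof of Optimal Regret for Decentralized Online Learning with Compressed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized online convex optimization in which $n$ learners exchange only compressed messages. For a network with spectral gap $\rho$ and a compressor of quality $\omega$, Yang et al. (2026b) proved regret bounds of $\widetilde O(\omega^{-1/2}n\rho^{-1/4}\sqrt T)$ for convex losses and $\widetilde O(\omega^{-1}n\rho^{-1/2}\ln T)$ for strongly convex losses. These are optimal up to logarithmic factors. The hard part of their proof is the convergence of a gossip routine, for which they solve two recurrences in trigonometric form and follow every compression error through all later iterations. We replace this analysis with a one-step inequality. It holds in a norm in which exact gossip contracts at every step and a compression error costs only an absolute constant times its size. A single comparison of projections then gives both regret bounds. The algorithms, parameters and assumptions are unchanged, no constant is worse, and the proof is self-contained.

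## 1 Introduction

In decentralized online convex optimization (D-OCO), $n$ learners occupy the vertices of an undirected graph and can talk only to their neighbors. In round $t\in[T]$, learner $i$ plays a point $\mathbf w_i(t)$ of a convex set $\mathcal K\subseteq\mathbb R^d$ and then sees its own convex loss $f_{t,i}$. It is nevertheless judged on the losses of the whole network, through the regret
$$
R(T,i)=\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\mathbf w_i(t))-\min_{\mathbf w\in\mathcal K}\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\mathbf w).
$$

When messages are compressed, the worst-case regret is $\Omega(\omega^{-1/2}n\rho^{-1/4}\sqrt T)$ for convex losses and $\Omega(\omega^{-1}n\rho^{-1/2}\ln T)$ for strongly convex losses (Yang et al., 2026a). Yang et al. (2026b) matched both rates, up to logarithms in $n$ and $\rho^{-1}$, with an algorithm called Ascent-FTRL. Its averaging routine, Ascent-gossip, combines momentum with compression.

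Momentum complicates the analysis, because the consensus error need not decrease from one step to the next. Their proof, the only one we know of, therefore expands the entire trajectory. This leads us to ask *whether the optimal bounds can be proved one gossip step at a time.*

**Table 1.** The two proofs, step by step.

| Step | Yang et al. (2026b) | This work |
|---|---|---|
| Initial disagreement | Trigonometric solution of a recurrence | One quadratic identity |
| Effect of a compression error | A second solution, with factor $O(\rho^{-1/2})$ | Triangle inequality, with factor $O(1)$ |
| Accumulation of errors | Convolution over all earlier steps, then induction | One-step contraction |
| Regret | Two arguments, each with a stability estimate for the leaders | One comparison of projections |

We show that they can. A two-term linear recurrence has a classical quadratic form that each step multiplies by a fixed factor. We take this form in every eigendirection of the gossip matrix and divide it by a multiple of $1-\lambda$, where $\lambda$ is the eigenvalue. This weight suits compressed gossip, since compression errors reach that direction already multiplied by $1-\lambda$. The resulting norm equals the consensus error at the start, controls the consensus error and its increment afterwards, and is only mildly affected by compression. Table 1 lists the steps it replaces.

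## 2 Related Work

We recall the results that precede the theorem and the sources of the tools in our proof.

### 2.1 Decentralized Online Convex Optimization (D-OCO)

Early algorithms paired gossip with gradient descent (Yan et al., 2013) or dual averaging (Hosseini et al., 2013). Wan et al. (2024) reached nearly optimal regret under exact communication by holding decisions fixed over blocks and running accelerated gossip within each block. Our regret argument keeps their comparison with a virtual centralized leader, as do Zhou et al. (2026) and Yang et al. (2026b). Treating both loss classes at once also comes from this line of work.

We use two further standard ideas. One is the be-the-leader inequality (Kalai and Vempala, 2005). The other, familiar from proximal follow-the-regularized-leader (FTRL) methods, is that adding a quadratic centered at a minimizer does not move it (McMahan, 2017).

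### 2.2 Compressed Communication

Regret bounds under compression go back to Tu et al. (2022) and Cao and Başar (2023). Yang et al. (2026a) lowered them to $\widetilde O(\omega^{-1/2}n\rho^{-1}\sqrt T)$ and $\widetilde O(\omega^{-1}n\rho^{-2}\ln T)$. Zhou et al. (2026) obtained these rates more simply by gossiping cumulative gradients. Neither analysis gives the optimal power of $\rho$.

### 2.3 Gossip with Compressed Communication

Choco-gossip (Koloskova et al., 2019) compresses the difference between a state and a public copy of it. Toghani and Uribe (2022) added momentum under a restriction on the compressor. Ascent-gossip allows every contractive compressor by placing the repeated compression of Huang et al. (2022) inside the accelerated iteration of Liu and Morse (2011). Inexact iterations of this kind were studied for linear systems by Golub and Overton (1988).

The quadratic identity we use is a form of Cassini's identity. Merkulov and Oseledets (2023) use the same quadratic form, without our weights, as a Lyapunov function for exact momentum methods. Orvieto (2023) uses a related invariant. Norms weighted by an inverse graph Laplacian also appear in decentralized optimization (e.g., Kovalev et al., 2020). Our contribution is to show that the weighted form absorbs the compression errors step by step and gives the full guarantee for Ascent-gossip.

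## 3 Preliminaries

**Notation.** Local vectors are stored as the columns of a $d\times n$ matrix, and a bar denotes an average over the $n\ge2$ learners. We put $J=\mathbf 1\mathbf 1^\top/n$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The Euclidean projection onto $\mathcal K$, which is nonexpansive, is $\Pi$. Inside $O(\cdot)$, we read $\ln\rho^{-1}$ as $\max\{1,\ln\rho^{-1}\}$.

We work in the setting of Yang et al. (2026b).

**Assumption 1 (Gossip matrix).** The matrix $P$ is symmetric, doubly stochastic and positive semidefinite, and $P_{ij}=0$ for distinct non-neighbors $i,j$. Its spectral gap is $\rho=1-\lambda_2(P)\in(0,1)$. In particular, its eigenvalues on $\mathbf 1^\perp$ lie in $[0,1-\rho]$.

**Assumption 2 (Losses).** There is an $\alpha\ge0$ such that every local loss $f$ satisfies, for all $\mathbf x,\mathbf y\in\mathcal K$,
$$
\|\nabla f(\mathbf x)\|\le G,\qquad f(\mathbf y)\ge f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac\alpha2\|\mathbf y-\mathbf x\|^2 .
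$$
The convex case is $\alpha=0$.

**Assumption 3 (Domain).** The set $\mathcal K$ is closed and convex, $\mathbf 0\in\mathcal K$, and its points have norm at most $D$.

**Assumption 4 (Compressor).** Each call to $\mathcal C$ uses fresh randomness and satisfies $\mathbb E\|\mathcal C(\mathbf v)-\mathbf v\|^2\le(1-\omega)\|\mathbf v\|^2$, where $\omega\in(0,1]$.

**Repeated compression** (Huang et al., 2022). To send $\mathbf v$ in $M$ rounds, start from $\mathbf c^0=\mathbf 0$ and transmit the increments of $\mathbf c^{m+1}=\mathbf c^m+\mathcal C(\mathbf v-\mathbf c^m)$. Write $\mathcal C_M(\mathbf v)=\mathbf c^M$. Each round multiplies the expected squared residual by at most $1-\omega$, so
$$
\mathbb E\|\mathbf v-\mathcal C_M(\mathbf v)\|^2\le(1-\omega)^M\|\mathbf v\|^2. \tag{1}
$$
On matrices, $\mathcal C_M$ acts column by column.

## 4 Main Results

We state the gossip guarantee first and the regret bounds second. The two algorithms and the three theorems are due to Yang et al. (2026b), apart from the small improvements noted in the remarks. Complete proofs are in Appendices A and B.

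### 4.1 Accelerated Gossip with Compressed Communication

Learner $i$ holds column $i$ of the state $X_t$. Its neighbors know column $i$ of the public copy $\hat X_t$.

> **Algorithm 1 (Ascent-gossip).** Given $X_0$ and $\hat X_0$, set $X_{-1}=X_0$. For $t=0,1,\dots$, compute
> $$
> \begin{aligned}
> \hat X_{t+1}&=\hat X_t+\mathcal C_M(X_t-\hat X_t),\\
> X_{t+1}&=(1+\theta)\bigl(X_t+\hat X_{t+1}(P-I)\bigr)-\theta X_{t-1}.
> \end{aligned}
> $$

One iteration takes $M$ communication rounds, and the parameters are
$$
\theta=\frac1{1+\sqrt{2\rho-\rho^2}},\qquad M=\bigl\lceil2\omega^{-1}\ln(49/\rho)\bigr\rceil. \tag{2}
$$
Since $(P-I)J=0$, induction gives $X_tJ=X_0J$, so the average never changes. The error is measured by
$$
e(X,\hat X)=\|X-XJ\|_F^2+\|X-\hat X\|_F^2,\qquad e_t=e(X_t,\hat X_t).
$$

**Theorem 1.** *Let Assumptions 1 and 4 hold. With the parameters (2), Algorithm 1 satisfies, for every $t\ge0$,*
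$$
\mathbb E[e_t]\le(3+\sqrt5)\Bigl(1-\frac{\sqrt\rho}4\Bigr)^t\,\mathbb E[e_0].
$$

The proof rests on the following norm. Let $\mathcal V=\{A\in\mathbb R^{d\times n}:A\mathbf 1=\mathbf 0\}$.

**Lemma 1.** *Let Assumption 1 hold and take $\theta$ from (2). There is a norm $N$ on $\mathcal V\times\mathcal V$ such that, for all $A,A'\in\mathcal V$ and $S\in\mathbb R^{d\times n}$:*

- **(a)** $N\bigl((1+\theta)AP-\theta A',\,A\bigr)=\sqrt\theta\,N(A,A')$;
- **(b)** $N(A,A)=\|A\|_F$ *and* $N\bigl((1+\theta)S(I-P),\,0\bigr)\le\sqrt2\,\|S\|_F$;
- **(c)** $\|A\|_F^2+\|A-A'\|_F^2\le(3+\sqrt5)\,N(A,A')^2$.

**Remark.** Part (a) says that an exact step contracts. Part (b) bounds the initial state and the effect of one compression error. Part (c) converts the norm back to the error we want to control. No constant in (b) or (c) depends on $\rho$. As a result, our proof needs only $(1-\omega)^M\le\rho/49^2$, whereas the original proof uses $(1-\omega)^M\le\rho^2/49^2$.

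### 4.2 Ascent-FTRL

Time is cut into $B=T/L$ blocks of length $L$, where
$$
K=\bigl\lceil4\rho^{-1/2}\ln(24n)\bigr\rceil,\qquad L=KM=O\bigl(\omega^{-1}\rho^{-1/2}\ln n\ln\rho^{-1}\bigr). \tag{3}
$$
Like Yang et al. (2026b), we take $B$ to be an integer. An incomplete last block would add at most $2nGD\min\{L,T\}$ to the regret, which changes neither rate.

From now on, decisions are indexed by blocks. To describe both loss classes together, put
$$
\sigma_b=\sigma_0+bL\alpha,\qquad \sigma_0=\begin{cases}2/\eta,&\alpha=0,\\ 0,&\alpha>0.\end{cases}
$$
Let $Z_b$ and $Y_b$ be the matrices with columns $\mathbf z_i(b)$ and $\mathbf d_i(b)$.

> **Algorithm 2 (Ascent-FTRL).** Set $Z_1=\hat Z_1=0$ and $\mathbf w_i(1)=\mathbf w_i(2)=\mathbf 0$. In block $b=1,\dots,B$:
>
> 1. Learner $i$ plays $\mathbf w_i(b)$ in every round and forms
> $$\mathbf d_i(b)=\sum_{t\text{ in block }b}\bigl(\nabla f_{t,i}(\mathbf w_i(b))-\alpha\mathbf w_i(b)\bigr).$$
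> 2. If $b\ge2$, the learners use the same $L$ rounds to run $K$ iterations of Algorithm 1 from $(Z_{b-1}+Y_{b-1},\hat Z_{b-1})$. They call the output $(Z_b,\hat Z_b)$ and set
> $$\mathbf w_i(b+1)=\operatorname*{arg\,min}_{\mathbf w\in\mathcal K}\Bigl\{\langle\mathbf z_i(b),\mathbf w\rangle+\frac{\sigma_{b-1}}2\|\mathbf w\|^2\Bigr\}.$$

Write $H=L(G+\alpha D)$, so that $\|\mathbf d_i(b)\|\le H$. Theorem 1 keeps the expected disagreement below the same level.

**Lemma 2.** *Let Assumptions 1–4 hold. With the parameters (2) and (3), Algorithm 2 satisfies $\mathbb E\|\mathbf z_i(b)-\bar{\mathbf z}(b)\|\le H$ for all $i$ and $b$.*

**Theorem 2.** *In the setting of Lemma 2, let $\alpha=0$ and $\eta=D/(G\sqrt{LT})$. Then every learner $i$ has*
$$
\mathbb E[R(T,i)]\le\tfrac72\,nGD\sqrt{LT}=O\Bigl(\omega^{-1/2}n\rho^{-1/4}\sqrt{T\ln n\ln\rho^{-1}}\Bigr).
$$

**Theorem 3.** *In the setting of Lemma 2, let $\alpha>0$. Then every learner $i$ has*
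$$
\mathbb E[R(T,i)]\le\frac{nLG(5G+11\alpha D)}{\alpha}(1+\ln B)=O\bigl(\omega^{-1}n\rho^{-1/2}\ln T\ln n\ln\rho^{-1}\bigr).
$$

**Remark.** The corresponding coefficients in the original proofs are $9/2$ and $15G+27\alpha D$, in place of $7/2$ and $5G+11\alpha D$.

## 5 Conclusion and Future Work

In a suitable norm, Ascent-gossip is a contraction with a small perturbation, and the optimal regret bounds follow without solving its recurrence. Lemma 1 does not depend on where the perturbation $S$ comes from. It may therefore also be useful for accelerated gossip with other message errors, such as rounding or stale public copies.

## Appendix A. Proof of Theorems

### A.1 Proof of Theorem 1

Let $A_t=X_t-X_0J\in\mathcal V$, and let $S_t=X_t-\hat X_{t+1}$ be the compression residual. Algorithm 1 gives
$$
A_{t+1}=(1+\theta)A_tP-\theta A_{t-1}+(1+\theta)S_t(I-P),\qquad X_{t+1}-\hat X_{t+1}=(A_{t+1}-A_t)+S_t .
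$$
Put $N_t=\sqrt{3+\sqrt5}\,N(A_t,A_{t-1})$. Apply the triangle inequality, with Lemma 1(a,b) for the first identity and Lemma 1(c) for the second. Since $2(3+\sqrt5)<16$, we obtain
$$
N_{t+1}\le\sqrt\theta\,N_t+4\|S_t\|_F,\qquad \sqrt{e_{t+1}}\le N_{t+1}+\|S_t\|_F .
$$
Thus $U_t=\max\{N_t,\sqrt{e_t}\}$ obeys the one-step inequality
$$
U_{t+1}\le\sqrt\theta\,U_t+5\|S_t\|_F. \tag{4}
$$

Let $\delta=(1-\omega)^{M/2}$. By (2), $\delta\le\sqrt\rho/49$ and $\theta\le(1+\sqrt\rho)^{-1}\le1-\sqrt\rho/2$. Applying (1) conditionally on the past gives $\mathbb E\|S_t\|_F^2\le\delta^2\,\mathbb E[e_t]\le\delta^2\,\mathbb E[U_t^2]$. Minkowski's inequality in (4) now yields
$$
\mathbb E[U_{t+1}^2]\le(\sqrt\theta+5\delta)^2\,\mathbb E[U_t^2]\le(\theta+11\delta)\,\mathbb E[U_t^2]\le\Bigl(1-\frac{\sqrt\rho}4\Bigr)\mathbb E[U_t^2].
$$
Finally, $A_{-1}=A_0$, so Lemma 1(b) gives $U_0^2\le(3+\sqrt5)e_0$. As $e_t\le U_t^2$, the theorem follows. ∎

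### A.2 Proof of Theorems 2 and 3

**The leader.** Define
$$
\ell_b(\mathbf w)=\langle\bar{\mathbf d}(b),\mathbf w\rangle+\frac{L\alpha}2\|\mathbf w\|^2,\qquad F_b(\mathbf w)=\frac{\sigma_0}2\|\mathbf w\|^2+\sum_{\tau=1}^b\ell_\tau(\mathbf w).
$$
For $b\ge1$, let $\mathbf u_b$ minimize $F_b$ over $\mathcal K$. Then $\ell_b(\mathbf u_b)\le\min_{\mathcal K}F_b-\min_{\mathcal K}F_{b-1}$. Summing over $b$ and using $\min_{\mathcal K}F_0=0$ gives
$$
\sum_{b=1}^B\bigl(\ell_b(\mathbf u_b)-\ell_b(\mathbf w)\bigr)\le\frac{\sigma_0D^2}2\qquad\text{for all }\mathbf w\in\mathcal K. \tag{5}
$$

**Distance to the leader.** Set $\mathbf z_j(0)=\mathbf d_j(0)=\mathbf 0$. For every $b\ge1$,
$$
\mathbf u_b=\Pi\Bigl(-\frac{\bar{\mathbf z}(b-1)+\bar{\mathbf d}(b-1)+\bar{\mathbf d}(b)}{\sigma_b}\Bigr),\qquad
\mathbf w_j(b)=\Pi\Bigl(-\frac{\mathbf z_j(b-1)-2L\alpha\,\mathbf w_j(b)}{\sigma_b}\Bigr).
$$
The first formula holds because gossip preserves averages, so that $\bar{\mathbf z}(b)=\sum_{\tau<b}\bar{\mathbf d}(\tau)$. In the second, both sides vanish when $b\le2$. When $b\ge3$, add $L\alpha\|\mathbf w-\mathbf w_j(b)\|^2$ to the objective that defines $\mathbf w_j(b)$. This keeps the minimizer and raises $\sigma_{b-2}$ to $\sigma_b$, and completing the square gives the formula.

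Since $\Pi$ is nonexpansive, Lemma 2 gives
$$
\mathbb E\|\mathbf w_j(b)-\mathbf u_b\|\le\frac{3H+2L\alpha D}{\sigma_b},\qquad
\mathbb E\|\mathbf w_i(b)-\mathbf w_j(b)\|\le\frac{2H+4L\alpha D}{\sigma_b}. \tag{6}
$$

**The regret.** For a round $t$ in block $b$, let
$$
m_{t,j}(\mathbf w)=\langle\nabla f_{t,j}(\mathbf w_j(b)),\mathbf w-\mathbf w_j(b)\rangle+\frac\alpha2\|\mathbf w-\mathbf w_j(b)\|^2 .
$$
By Assumption 2, $f_{t,j}$ is $G$-Lipschitz, $f_{t,j}(\mathbf w)\ge f_{t,j}(\mathbf w_j(b))+m_{t,j}(\mathbf w)$, and $m_{t,j}(\mathbf u_b)\ge-G\|\mathbf w_j(b)-\mathbf u_b\|$. Hence
$$
f_{t,j}(\mathbf w_i(b))-f_{t,j}(\mathbf w)\le m_{t,j}(\mathbf u_b)-m_{t,j}(\mathbf w)+G\|\mathbf w_j(b)-\mathbf u_b\|+G\|\mathbf w_i(b)-\mathbf w_j(b)\| .
$$
The sum of $m_{t,j}$ over all $j$ and all rounds of block $b$ equals $n\ell_b$ plus a constant. Take $\mathbf w$ to be the best decision in hindsight, sum the last display over $t$ and $j$, and apply (5), which holds on every sample path. Taking expectations and using (6), we get
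$$
\mathbb E[R(T,i)]\le\frac{n\sigma_0D^2}2+nGL^2(5G+11\alpha D)\sum_{b=1}^B\frac1{\sigma_b}.
$$

If $\alpha=0$, then $\sigma_b=2/\eta$, and the right side is $nD^2/\eta+\frac52\eta nG^2LT=\frac72nGD\sqrt{LT}$. If $\alpha>0$, then $\sigma_0=0$ and $\sum_{b=1}^B1/\sigma_b\le(1+\ln B)/(L\alpha)$. Substituting (3) proves both theorems. ∎

## Appendix B. Proof of Supporting Lemmas

### B.1 Proof of Lemma 1

Expand the rows of $A$ and $A'$ in an orthonormal eigenbasis of $P$ on $\mathbf 1^\perp$. This turns $(A,A')$ into a list of scalar pairs $(a,a')$, each attached to an eigenvalue $\lambda\in[0,1-\rho]$. Define $N(A,A')^2$ as the sum, over this list, of
$$
q(a,a')=\frac{a^2-(1+\theta)\lambda aa'+\theta a'^2}{h},\qquad h=(1+\theta)(1-\lambda)\in(0,2].
$$
It suffices to check (a)–(c) for one pair. Part (c) also shows that $q$ is positive definite, so $N$ is a norm.

**(a)** If $a^+=(1+\theta)\lambda a-\theta a'$, then $h\,q(a^+,a)=\theta(a^2-a^+a')=\theta h\,q(a,a')$.

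**(b)** Substitution gives $q(a,a)=a^2$. A coefficient $r$ of $S$ becomes the coefficient $hr$ of $(1+\theta)S(I-P)$, and $q(hr,0)=hr^2\le2r^2$.

**(c)** Put $v=a-a'$, $s=\sqrt{2\rho-\rho^2}\in(0,1)$ and $k=\theta/h$. Since $1-\theta=s\theta$, the numerator of $q$ equals $haa'+\theta v(v+sa)$. Therefore
$$
q=a^2+(ks-1)av+kv^2,\qquad \frac1k=(2+s)(1-\lambda)\in[s^2,\,2+s],
$$
where the lower endpoint uses $s^2\le2\rho$.

Let $\varphi=(1+\sqrt5)/2$. The form $q-(a^2+v^2)/(3+\sqrt5)$ in the variables $(a,v)$ has leading coefficient $\varphi/2>0$ and discriminant
$$
(ks-1)^2-2\varphi k+\varphi-1=k\,\psi(k),\qquad \psi(k)=ks^2+\frac\varphi k-2s-2\varphi .
$$
The function $\psi$ is convex, and it is negative at both ends of the range of $k$:
$$
\psi\Bigl(\frac1{2+s}\Bigr)=s\Bigl(\frac s{2+s}+\varphi-2\Bigr)\le s\Bigl(\varphi-\frac53\Bigr)<0,\qquad \psi\Bigl(\frac1{s^2}\Bigr)\le1-\varphi<0 .
$$
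So the discriminant is negative, and $a^2+v^2\le(3+\sqrt5)\,q$. ∎

### B.2 Proof of Lemma 2

This step follows Yang et al. (2026b). Let $\varepsilon_b=\bigl(\mathbb E[e(Z_b,\hat Z_b)]\bigr)^{1/2}$. By Theorem 1 and (3), running $K$ iterations multiplies the expected error by at most $(3+\sqrt5)/(24n)\le2/(9n)$.

The function $\sqrt{e(\cdot,\cdot)}$ is a seminorm, and $e(Y_{b-1},0)\le2nH^2$. Minkowski's inequality and $n\ge2$ therefore give, for $b\ge2$,
$$
\varepsilon_b\le\sqrt{\frac2{9n}}\,\bigl(\varepsilon_{b-1}+\sqrt{2n}\,H\bigr)\le\frac13\varepsilon_{b-1}+\frac23H .
$$
Since $\varepsilon_1=0$, induction gives $\varepsilon_b\le H$ for all $b$. By Jensen's inequality, $\mathbb E\|\mathbf z_i(b)-\bar{\mathbf z}(b)\|\le\varepsilon_b\le H$. ∎
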